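# Random Columns of Regular Binary Sensing Matrices without Four-Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu, Li, Kpalma and Ronsin proposed regular binary matrices of girth larger than 4 and largest column degree for compressed sensing. This paper asks how many *randomly chosen* columns are forced to be linearly independent by this girth condition, with no assumption on expansion or spectrum. For an $M\times N$ matrix of degree $d$, put

$$k_*=\left(\frac1M+\frac1N-\frac{d^2}{M^2}\right)^{-1}.$$

Fix $\varepsilon>0$, let $N\ge M$ be large, and assume $d\ge(\ln N)^{12}$. We prove that in every regular matrix of girth larger than 4, a random set of at most $(1-\varepsilon)k_*$ normalized columns has smallest Gram eigenvalue at least $c(\varepsilon)/\ln N$ with high probability. The bound $k_*$ increases with $d$, from about $MN/(M+N)$ to about $M$. It is asymptotically attained by matrices with $N/M\to2^j-1$, for every $j\ge1$. The order $1/\ln N$ is attained at every integer ratio $N/M\ge2$. The proof rests on a theorem about incoherent matrices that makes no assumption on the spectral norm.

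**Index Terms**

binary matrix, compressed sensing, girth, LDPC matrix, random support, smallest eigenvalue.

## I. Introduction

Let a signal $x\in\mathbb R^N$ with support $T$, $|T|=k$, be observed through $y=Ax$, where $A\in\mathbb R^{M\times N}$ has unit columns. Even a decoder that knows $T$ needs the columns of $A_T$ to be independent. Its sensitivity to noise is governed by $\lambda_{\min}(A_T'A_T)$, where the prime denotes transposition.

Lu et al. [1] studied regular binary matrices whose Tanner graph has girth $g>4$, and argued that the column degree $d$ should be as large as this condition allows. Their worst-case guarantee, like the sharper ones in [2], [3], covers $k=O(d)=O(\sqrt M)$. Their simulations, however, succeed with $k$ near $0.4M$. For large $k$ they model the column correlations as independent and apply the semicircle law. Actual correlations are dependent, which suggests the question of this paper:

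*What does $g>4$ by itself guarantee for a random support, and does the guarantee improve with $d$?*

Earlier results need more than this girth condition to reach $k$ proportional to $M$. Dimakis et al. [4] assume logarithmic girth. The estimates of Tropp [5], Candès and Plan [6], and Chrétien and Darses [7] require $k\lesssim N/(\|A\|^2\ln N)$. Here $\|A\|^2=Nd/M$, so they stop at order $M/(d\ln N)$. Subtracting the mean does not help in general, since the second singular value can equal the first. The refinement by mean square coherence [8] and the logarithm-free paving theorem of Bourgain and Tzafriri (see [9]) also depend on the spectral norm.

Sharp asymptotics are known under spectral hypotheses. Examples are the limiting spectrum for incoherent tight frames [10], and the phase transition of basis pursuit under a norm condition on the row-space projection [11]. On the negative side, Huang, Rudelson and Tikhomirov [12] show that proportional random column sets have vanishing smallest singular value when the degree is bounded, $N/M\to\infty$, and four-cycles are few.

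The closest fact that uses only the girth is the rank bound $\operatorname{rank}G\ge(\operatorname{tr}G)^2/\operatorname{tr}G^2$, familiar from design matrices [13]. With Lemma 1 below, it shows that *some* set of about $k_*$ columns is independent. We prove that, for $d\ge(\ln N)^{12}$, *almost every* set of $(1-\varepsilon)k_*$ columns is independent, with $\lambda_{\min}\gtrsim1/\ln N$. For independence in this class, this enlarges the range given by [5]–[7] by a factor of order $d\ln N$.

The proof uses the biased Fourier expansion and the Margulis–Russo formula [14]. Its main estimate is a finite-dimensional analogue of a fact of Haagerup and Larsen [15]: the spectral radius of a product of two free centered elements depends only on their 2-norms.

Section II defines the matrices. Section III gives the eigenvalue bounds and their consequences for recovery. Section IV presents extremal examples, and Section V concludes. The longer proofs are in the appendices.

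## II. Fundamentals of LDPC Matrices

For a symmetric matrix $X$, we write $X_{J,S}$ for a submatrix and $X_S=X_{S,S}$. The matrix $X_+$ is obtained by replacing the negative eigenvalues of $X$ by zero. A *random $k$-set* is a uniformly distributed $k$-element subset of $\{1,\dots,N\}$.

**Definition 1 (LDPC matrix with $g>4$ [1]).** A matrix $A(M,N,d)\in\{0,1/\sqrt d\}^{M\times N}$ has $d$ nonzero entries in each column and $r=Nd/M$ in each row, and the supports of two distinct columns meet in at most one row. We always assume $N\ge M$ and $d\ge3$.

**Definition 2 (Critical sparsity).** The number $k_*$ is defined by

$$\frac1{k_*}=\frac1M+\frac1N-\frac{d^2}{M^2}.\tag{1}$$

The next lemma is a centered version of the correlation count in [1, Lemma 1].

**Lemma 1 (Centered correlations).** *Let $A=A(M,N,d)$, $\beta=d/M$ and $G=(A'A-\beta\mathbb 1\mathbb 1')/(1-\beta)$. Then $\beta<1/(d-1)$ and $N/k_*\ge N/M-1/(d-1)$. The matrix $G$ is positive semidefinite with unit diagonal, and*

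$$|G_{ij}|\le\frac1{d-2}\quad(i\ne j),\qquad \sum_jG_{ij}^2=\frac{N/k_*-1/d}{(1-\beta)^2}.$$

*Proof:* A given row shares a column with $r(d-1)$ distinct other rows, so

$$r(d-1)\le M-1.\tag{2}$$

Since $r\ge d$, this gives $\beta<1/(d-1)$ and $r\beta<d/(d-1)$. The bound on $N/k_*=1+N/M-r\beta$ follows.

Each row of $A'A$ has one entry $1$, exactly $d(r-1)$ entries $1/d$, and zeros elsewhere. Thus $\mathbb 1$ is an eigenvector with eigenvalue $r=\beta N$, and subtracting $\beta\mathbb 1\mathbb 1'$ replaces that eigenvalue by zero. After the subtraction, the off-diagonal entries have modulus less than $1/(d-1)$, and every row has squared norm $1+(r-1)/d-r\beta=N/k_*-1/d$. Dividing by $1-\beta$ completes the proof. ∎

## III. LDPC Matrices on Random Supports

### A. Random submatrices without a spectral norm condition

**Theorem 1 (Incoherent matrices).** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Let $G=I+B$ be a real $N\times N$ positive semidefinite matrix with unit diagonal. Suppose that a positive integer $\ell$ and a number $V\ge\varepsilon$ satisfy*

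$$\max_{i,j}|B_{ij}|\le\ell^{-11},\qquad \max_i\sum_jB_{ij}^2\le V.$$

*Let $w\in[1,\ell]$ satisfy $\|(B^2)_S\|\le wV$ for all $|S|\le\ell$. If $T$ is a random $k$-set and $1\le k\le(1-\varepsilon)N/(1+V)$, then*

$$\mathbb P\{\lambda_{\min}(G_T)\le c/w\}\le c^{-1}Ne^{-c\ell}.\tag{3}$$

*Proof:* See Appendix A. ∎

The choice $w=\ell$ is always admissible, because $\operatorname{tr}(B^2)_S\le\ell V$. The theorem then involves only the largest correlation and the row sums of squared correlations.

### B. Main contribution: the guarantee given by the girth

**Theorem 2 (Independence up to $k_*$).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $N_0$ such that the following holds. Let $A=A(M,N,d)$ be any matrix as in Definition 1, with $N\ge N_0$ and $d\ge(\ln N)^{12}$. If $T$ is a random $k$-set and $1\le k\le(1-\varepsilon)k_*$, then*

$$\mathbb P\left\{\lambda_{\min}(A_T'A_T)\ge\frac c{\ln N}\right\}\ge1-N^{-3}.\tag{4}$$

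*Proof:* Take $G$ from Lemma 1 and put $V=(1+\varepsilon/2)N/k_*-1$. Since $d$ is large, Lemma 1 gives $V\ge\varepsilon/4$ and $\sum_{j\ne i}G_{ij}^2\le V$. Moreover $k(1+V)/N\le1-\varepsilon/2$.

Apply Theorem 1 with $\varepsilon/4$ in place of $\varepsilon$ and $w=\ell=\lceil b\ln N\rceil$. Here $b=b(\varepsilon)$ is chosen to make the right side of (3) at most $N^{-3}$. The coherence condition holds because $\ell^{11}\le d-2$ for large $N$. Finally, $A'A\succeq(1-\beta)G\succeq G/2$. ∎

Theorem 2 gives a rigorous form, for random supports, of the preference in [1] for the largest degree. The guarantee $k_*$ exceeds $MN/(M+N)$ and increases strictly with $d$. By (2), $d\le(1+o(1))M/\sqrt N$, and at this limit $k_*=(1+o(1))M$, which no matrix with $M$ rows can improve. The monotonicity concerns the guarantee: a particular matrix of smaller degree may do better than its own $k_*$.

### C. Recovery of sparse signals

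**Theorem 3 (Recovery).** *Fix $\varepsilon\in(0,1)$. Let $A=A(M,N,d)$ have $d\ge(\ln N)^{12}$, with $N$ large in terms of $\varepsilon$. Let the support $T$ of $x$ be a random $k$-set.*

1) *Suppose $k\le(1-\varepsilon)k_*$ and, given $T$, the vector $x_T$ has a density. Then $x$ is the unique sparsest solution of $A\hat x=Ax$ with probability at least $1-N^{-2}$.*
2) *Suppose $k\le c_1M/\ln N$, where $c_1>0$ is an absolute constant, and, given $T$, the signs of $x_T$ are independent and uniform. Then $x$ is the unique solution of least $\ell_1$ norm with probability at least $1-N^{-1}$.*

*Proof:* See Appendix B. ∎

## IV. Extremal Examples

The value $k_*$ is asymptotically sharp whenever $k_*\sim M$. This happens when $N/M\to\infty$. It also happens when $d\sim M/\sqrt N$, as for the array codes in [3]. The next theorem shows that $k_*$ can also be sharp when it is a fixed fraction of $M$, and that the logarithm in (4) is necessary.

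**Theorem 4 (Sharpness).** *Each of the following holds for some sequence of matrices $A(M,N,d)$ with $N\to\infty$. In 2) and 3), an integer $R\ge2$ and a number $\kappa\in(0,1)$ are fixed, $N=RM$, and $T$ is a random $\lceil\kappa N\rceil$-set.*

1) *For any fixed $h\in\{2,4,8,\dots\}$: $d\ge(\ln N)^{12}$, $N/M\to h-1$, $k_*/M\to1-1/h$, and $\operatorname{rank}A\le(1+o(1))k_*$.*
2) *$d\ge(\ln N)^{12}$, and $\lambda_{\min}(A_T'A_T)=O_\kappa(1/\ln N)$ with probability tending to one.*
3) *$d\ge c(\kappa)\ln N$ for some $c(\kappa)>0$, and the columns of $A_T$ are dependent with probability tending to one.*

*Proof:* See Appendix C. ∎

Part 2) also marks the limit of the semicircle model in [1]. With the correlations scaled by $1/d$, that model predicts $\lambda_{\min}\ge1-2\sqrt{k/M}-o(1)$. When $N=RM$ and $k/M$ is a small constant, Theorems 2 and 4 show that the true worst-case order is $1/\ln N$.

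## V. Conclusion

For regular binary matrices of degree at least $(\ln N)^{12}$, the absence of four-cycles makes almost every set of $(1-\varepsilon)k_*$ columns independent, with smallest Gram eigenvalue of order at least $1/\ln N$. Three questions are not settled here:

- whether $k_*$ is attained for all parameters, for instance when $N=2M$ and $d=o(\sqrt M)$;
- the least exponent of $\ln N$ in the degree condition, which lies between 1 and 12;
- whether the logarithm can be removed from the guarantee for $\ell_1$ minimization.

## Appendix A: Proof of Theorem 1

We show that a vector-valued function of $T$ that is supported on $T$ and nearly annihilated by $G$ must have high Fourier degree. Applied to the bottom of the spectrum of $G_T$, this yields a differential inequality in the sampling rate.

Put $\eta=\varepsilon/8$. We may assume that $\ell$ is large in terms of $\varepsilon$, since otherwise (3) is trivial for small $c$. Until the last paragraph, $T$ contains each index independently with probability $p>0$, where

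$$p(1+V)\le1-\varepsilon/2.\tag{5}$$

Put $a=\sqrt{p/(1-p)}$. Then (5) gives $a^2V\le1-\varepsilon/2$, and so

$$1-p\ge\varepsilon/2,\qquad a(1+\eta)\sqrt V\le1-\eta.\tag{6}$$

### 1) Removing the large eigenvalues

Let $K=\ell^3V\ge1$, $H=(B-KI)_+$ and $C=B-H$. These matrices are functions of $B\succeq-I$. Comparing eigenvalues gives

$$0\preceq I+C\preceq G,\quad C^2\preceq B^2,\quad\|C\|\le K,\quad0\preceq H\preceq G,\quad H\preceq\frac{B^2}{4K}.\tag{7}$$

Hence, for $|S|\le\ell$,

$$\|H_S\|\le\operatorname{tr}H_S\le\frac1{4\ell^2},\qquad\|C_S\|\le\ell^{-10}+\frac1{4\ell^2}\le\ell^{-2}.\tag{8}$$

### 2) A raising operator

Consider the Euclidean space of real functions $u(j,U)$, where $U\subset\{1,\dots,N\}$ and $j\notin U$. Call $|U|$ the *level* of the pair $(j,U)$. For nonempty $S$, put $u_S=(u(j,S\setminus\{j\}))_{j\in S}$, so that $\|u\|^2=\sum_S\|u_S\|^2$. Define

$$(Lu)(i,S)=\sum_{j\in S}C_{ij}\,u(j,S\setminus\{j\})\qquad(i\notin S,\ 1\le|S|\le\ell),$$

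and let $Lu$ vanish on all other levels. Thus $L$ raises the level by one, and $L'$ lowers it by one.

**Lemma 2.** *For every $m\ge0$, $\|L^m\|\le\sqrt w\,\big((1+\eta)\sqrt V\big)^m$.*

The point is that the factor $\sqrt w$ is paid once, rather than $m$ times.

*Proof:* Including the rows $i\in S$ only increases the sum of squares, so

$$\|Lu\|^2\le\sum_{1\le|S|\le\ell}u_S'(C^2)_S\,u_S.\tag{9}$$

By (7), $\|L\|\le\sqrt{wV}$.

Call distinct indices $i,j$ *linked* if $|(C^2)_{ij}|>V/\ell^2$. Let $Q$ be the coordinate projection onto the pairs $(j,U)$ in which $j$ is linked to an element of $U$. If $Qu=0$, each $u_S$ is supported on pairwise unlinked indices. Gershgorin's theorem and (9) therefore give

$$\|L(I-Q)\|\le\sqrt{V(1+1/\ell)}.\tag{10}$$

Next we bound $QL$. Since $\sum_i(C^2)_{ij}^2=(C^4)_{jj}\le K^2V$, each index is linked to at most $\ell^{10}V$ others. Fix $S$ with $|S|\le\ell$, and let $J$ be the set of indices outside $S$ that are linked to an element of $S$. Then $|J|\le\ell^{11}V$, whence

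$$\|B_{J,S}\|\le\ell^{-5}\sqrt V,\qquad\|H_J\|\le\|G_J\|\le1+V\le2V/\varepsilon.$$

Because $H\succeq0$, we have $\|H_{J,S}\|^2\le\|H_J\|\|H_S\|\le V/(\varepsilon\ell^2)$ by (8). The operator $QL$ is a direct sum of the blocks $C_{J,S}=B_{J,S}-H_{J,S}$ and zero blocks. Thus

$$\|QL\|\le\frac2\ell\sqrt{V/\varepsilon}.\tag{11}$$

For $m\ge2$, write $L^m=L(I-Q)L^{m-1}+L(QL)L^{m-2}$. By (10), (11) and $\|L\|\le\sqrt{\ell V}$,

$$\|L^m\|\le\sqrt{V(1+1/\ell)}\,\|L^{m-1}\|+\frac{2V}{\sqrt{\varepsilon\ell}}\,\|L^{m-2}\|.$$

The claim holds for $m=0,1$. It follows for all $m$ by induction, since $(1+\eta)\sqrt{1+1/\ell}+2/\sqrt{\varepsilon\ell}\le(1+\eta)^2$ for large $\ell$. ∎

### 3) Approximate null vectors have high degree

Put $\chi_j=(1_{j\in T}-p)/\sqrt{p(1-p)}$ and $\chi_S=\prod_{j\in S}\chi_j$. These products form an orthonormal basis of the functions of $T$. For an $\mathbb R^N$-valued function $f=\sum_S\hat f(S)\chi_S$, Parseval's identity gives

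$$D(f):=\sum_S|S|\,\|\hat f(S)\|^2=p(1-p)\sum_i\mathbb E\|f(T\cup\{i\})-f(T\setminus\{i\})\|^2.\tag{12}$$

**Lemma 3.** *If $f(T)$ is supported on $T$ for every $T$, then*

$$\mathbb E\|f\|^2\le\frac{1024\,w}{\varepsilon^3}\,\mathbb E[f'Gf]+\frac4\ell D(f).\tag{13}$$

*Proof:* Normalize $\mathbb E\|f\|^2=1$ and put $\sigma^2=\mathbb E[f'Gf]$. We may assume $D(f)\le\ell/4$.

Since $f_j$ vanishes when $j\notin T$, it has an expansion

$$f_j=\frac{1_{j\in T}}{\sqrt p}\sum_{U\not\ni j}u(j,U)\chi_U=\big(\sqrt p+\sqrt{1-p}\,\chi_j\big)\sum_{U\not\ni j}u(j,U)\chi_U.$$

Consequently

$$\hat f(S)_j=\begin{cases}\sqrt{1-p}\;u(j,S\setminus\{j\}),&j\in S,\\ \sqrt p\;u(j,S),&j\notin S.\end{cases}\tag{14}$$

It follows that $\|u\|=1$ and $\sum_{j,U}|U|\,u(j,U)^2\le D(f)\le\ell/4$. Hence the part of $u$ on levels at most $\ell/2$ has norm at least $1/\sqrt2$.

For $1\le|S|\le\ell$, let $y_S$ be the restriction of $(I+C)\hat f(S)$ to $S$. Factoring $I+C$ through its square root and using (7) and (8), we get

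$$\sum_S\|y_S\|^2\le\sum_{1\le|S|\le\ell}\|I+C_S\|\;\hat f(S)'(I+C)\hat f(S)\le2\sigma^2.$$

On the other hand, (14) gives

$$y_S=\sqrt{1-p}\,(I+C_S)u_S+\sqrt p\,(L'u)_S.$$

Therefore $(I+aL')u=z+v$. Here $v$ is the part of $u$ on levels at least $\ell$, while $z$ lives on the lower levels and is given by $z_S=y_S/\sqrt{1-p}-C_Su_S$. By (6) and (8),

$$\|z\|\le2\sigma/\sqrt\varepsilon+\ell^{-2},\qquad\|v\|\le1.$$

The operator $L'$ is nilpotent, so $u=\sum_{m\ge0}(-aL')^m(z+v)$. Lemma 2 and (6) give $\|(aL')^m\|\le\sqrt w(1-\eta)^m$. The vector $(L')^mv$ reaches the levels at most $\ell/2$ only if $m\ge\ell/2$. Projecting onto those levels, we obtain

$$\frac1{\sqrt2}\le\frac{\sqrt w}{\eta}\left(\frac{2\sigma}{\sqrt\varepsilon}+\ell^{-2}+(1-\eta)^{\ell/2}\right).$$

Since $w\le\ell$ and $\ell$ is large, the last two terms together contribute less than $1/5$. Thus $\sigma^2\ge\varepsilon\eta^2/(16w)=\varepsilon^3/(1024w)$, which proves (13). ∎

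### 4) The differential inequality

Put $\tau=\varepsilon^3/(2048w)$. Let $F(T)$ be $(\tau I-G_T)_+$, extended by zeros to an $N\times N$ matrix. Define the polynomial $\Phi(p)=\mathbb E\|F(T)\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Then

$$\Phi(p)\le N\tau^2,\qquad\mathbb E\operatorname{tr}(FGF)\le\tau\Phi(p).\tag{15}$$

Fix $i$, and write $X=F(T\cup\{i\})$ and $Y=F(T\setminus\{i\})$. Let $\psi$ be a unit eigenvector of $G_{T\setminus\{i\}}$ with eigenvalue $\lambda<\tau$, extended by zeros. Then $\psi'X\psi\ge\tau-\psi'G\psi=\tau-\lambda$. Multiplying by $\tau-\lambda$ and summing over an orthonormal eigenbasis of the range of $Y$ gives $\operatorname{tr}XY\ge\operatorname{tr}Y^2$. Equivalently,

$$\|X-Y\|_F^2\le\|X\|_F^2-\|Y\|_F^2.$$

By the Margulis–Russo formula, the expectation of the right side, summed over $i$, equals $d\Phi/dp$. So by (12), the sum of $D(f)$ over the columns $f$ of $F$ is at most $p\,d\Phi/dp$.

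Each column of $F(T)$ is supported on $T$. Summing (13) over the columns and using (15) gives

$$\Phi\le\frac\Phi2+\frac{4p}\ell\frac{d\Phi}{dp}.$$

Hence $p^{-\ell/8}\Phi(p)$ is nondecreasing in the range (5). This range contains $[p_0,(1+\eta)p_0]$, where $p_0=k/N$. Therefore $\Phi(p_0)\le N\tau^2(1+\eta)^{-\ell/8}$. At $p=p_0$, Markov's inequality gives

$$\mathbb P\{\lambda_{\min}(G_T)\le\tau/2\}\le4N(1+\eta)^{-\ell/8}.$$

Finally we pass to a random $k$-set, as in [6]. The event above is preserved when $T$ is enlarged. A binomial variable with integer mean $k$ is at least $k$ with probability at least $1/2$. So the probability for a random $k$-set is at most $8N(1+\eta)^{-\ell/8}$, which proves (3). ∎

## Appendix B: Proof of Theorem 3

**1)** For large $N$ we have $k+1\le(1-\varepsilon/2)k_*$. Adding a uniform index outside $T$ to $T$ produces a random $(k+1)$-set. By Theorem 2, the expected number of $j\notin T$ for which $A_{T\cup\{j\}}$ has dependent columns is at most $N^{-2}$. Fix $T$ for which there is no such $j$.

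Almost surely, every set $S$ with $|S|\le k$ and $Ax\in\operatorname{span}A_S$ satisfies $\operatorname{span}A_T\subset\operatorname{span}A_S$. Indeed, the exceptional vectors $x_T$ lie in finitely many proper subspaces. By dimension the two spans are then equal, so $S\subset T$. Since $A_T$ is injective, $x$ is the only solution with at most $k$ nonzero entries.

**2)** Apply Theorem 1 to $G=A'A$ with $\varepsilon=1/2$, $\ell=\lceil b\ln N\rceil$, $V=\ell N/M$ and $w=1$, where $b$ is a large absolute constant. These values are admissible because $(B^2)_{ii}=(r-1)/d\le N/M$. If $c_1$ is small, then $k\le N/(2(1+V))$. Thus $\lambda_{\min}(G_T)\ge c_0$ with probability at least $1-N^{-3}$, for an absolute constant $c_0>0$.

Let $a_j$ be the $j$th column. The number $Z_j$ of other columns in $T$ that meet $a_j$ is hypergeometric, with mean at most $kd^2/M$. We use the Chernoff bound $\mathbb P\{Z_j\ge t\}\le2^{-t}$, valid for $t\ge6\,\mathbb EZ_j$, with $t=6c_1d^2/\ln N$. With probability at least $1-N^{-2}$, it gives

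$$\|A_T'a_j\|^2=Z_j/d^2\le6c_1/\ln N\qquad\text{for all }j\notin T.$$

On these two events, Hoeffding's inequality over the signs shows that, for each $j\notin T$,

$$\mathbb P\big\{|a_j'A_TG_T^{-1}\operatorname{sgn}(x_T)|\ge1\big\}\le2\exp\left(-\frac{c_0^2\ln N}{12c_1}\right)\le2N^{-3},$$

provided $c_1\le c_0^2/36$. By the criterion of Fuchs [16], $x$ is the unique $\ell_1$ minimizer if $A_T$ is injective and all these moduli are less than 1. The total failure probability is at most $N^{-3}+3N^{-2}\le N^{-1}$. ∎

## Appendix C: Proof of Theorem 4

**1)** Let $q>h$ be a power of 2. Denniston [17] constructed a set $\mathcal K$ of $(h-1)q+h$ points of the projective plane over $\mathbb F_q$ that meets every line in $0$ or $h$ points. We use the associated partial geometry of Thas [18]. The rows are the points of $\mathbb F_q^3$, and the columns are the affine lines with direction in $\mathcal K$. Two lines share at most one point, and

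$$M=q^3,\qquad N=|\mathcal K|q^2,\qquad d=q,\qquad r=|\mathcal K|.$$

The column space is spanned by the characters $x\mapsto(-1)^{\operatorname{Tr}(\xi\cdot x)}$ for which $\xi$ is orthogonal to some direction in $\mathcal K$. Exactly $|\mathcal K|(q+1)/h$ projective lines meet $\mathcal K$, and each gives $q-1$ nonzero vectors $\xi$. Hence

$$\operatorname{rank}A=1+|\mathcal K|(q^2-1)/h\le N/h.$$

As $q\to\infty$, we have $N/M\to h-1$ and $N/k_*=1+|\mathcal K|/q-|\mathcal K|/q^2\to h$. Also $d$ is of order $N^{1/3}$. This proves 1).

**A completion procedure.** Put $r=Rd$. Consider a Tanner graph $\Gamma$ without four-cycles that has $M_0$ rows of degree at most $r$ and $n_1$ columns of degree $d$. Assume $n_2:=RM_0-n_1\ge r$. We claim that for every integer $n>dr$ there is a matrix $A(nM_0,nRM_0,d)$ whose Tanner graph contains $n$ disjoint copies of $\Gamma$.

The rows of $\Gamma$ lack $dn_2$ edges in total. List the missing edges row by row, and attach the $t$th one to a new column numbered $t\bmod n_2$. Since $n_2\ge r$, the result is a simple graph with column degree $d$ and row degree $r$.

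Now take a cyclic lift [19]. Give each edge $\{i,j\}$, with $i$ a row, a label $\omega_{ij}\in\mathbb Z_n$, and join $(i,t)$ to $(j,t+\omega_{ij})$ for all $t\in\mathbb Z_n$. A four-cycle in the lift projects to a four-cycle whose alternating label sum is zero. Label the edges of $\Gamma$ by zero, and label the others one at a time. Each edge lies on fewer than $dr$ four-cycles, and each cycle that it completes forbids one label. Every four-cycle contains an edge outside $\Gamma$, so all zero sums can be avoided. This proves the claim.

In 2) and 3), the desired event is preserved when $T$ is enlarged. It therefore suffices to select columns independently with probability $p=\kappa/2$, since at most $\kappa N$ columns are then selected with probability tending to one.

**2)** Let $d$ be a large prime and $m=\lfloor\ln d/\ln(1/p)\rfloor$. The columns of $\Gamma$ are the $d^2$ points of $\mathbb F_d^2$ together with $m$ distinct slopes. Each line having one of these slopes is a row, joined to its $d$ points and to its slope. Each point also receives $d-m$ private rows of degree one.

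This graph has no four-cycle, and $d^2+d\le M_0=md+d^2(d-m)\le d^3$. The condition $n_2\ge r$ holds, so we may complete $\Gamma$ with $n=d^3$. Then $N\le Rd^6$. In particular, $d\ge(\ln N)^{12}$ and $m\ge c(\kappa)\ln N$ for large $d$.

Consider one copy of $\Gamma$, and condition on the selection of all its slopes. This event has probability $p^m\ge1/d$. We use a cancelling vector similar to the tree vector of [12]. Let $x$ equal $1$ on these slopes, $-1/(pd)$ on the selected points of the copy, and zero elsewhere.

On a line row, $\sqrt d\,Ax$ has mean zero and variance at most $1/(pd)$. On a private row its second moment is $1/(pd^2)$. On all other rows it vanishes. Hence

$$\|x\|^2\ge m,\qquad\mathbb E\|Ax\|^2\le\frac1d\left(\frac{md}{pd}+\frac{d^3}{pd^2}\right)\le\frac2p.$$

By Markov's inequality, each copy certifies $\lambda_{\min}(A_T'A_T)\le4/(pm)$ with probability at least $1/(2d)$. The $d^3$ copies are independent, so some copy does so with probability tending to one.

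**3)** Let the columns and rows of $\Gamma$ be the $2d$ vertices and the $d^2$ edges of $K_{d,d}$. The columns on the two sides have equal sums, so the $2d$ columns are dependent. For large $d$, complete $\Gamma$ with $n=\lceil p^{-3d}\rceil$. Then $N=nRd^2$, so $d\ge c(\kappa)\ln N$. The probability that no copy is fully selected is at most $\exp(-p^{-d})\to0$. ∎

## References

[1] W. Lu, W. Li, K. Kpalma, and J. Ronsin, "Near-optimal binary compressed sensing matrix," manuscript, 2013.

[2] X.-J. Liu and S.-T. Xia, "Reconstruction guarantee analysis of binary measurement matrices based on girth," arXiv:1301.4926.

[3] M. Lotfi and M. Vidyasagar, "Compressed sensing using binary matrices of nearly optimal dimensions," arXiv:1808.03001.

[4] A. Dimakis, R. Smarandache, and P. Vontobel, "LDPC codes for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, pp. 3093–3114, 2012.

[5] J. A. Tropp, "Norms of random submatrices and sparse approximation," *C. R. Math. Acad. Sci. Paris*, vol. 346, pp. 1271–1274, 2008.

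[6] E. J. Candès and Y. Plan, "Near-ideal model selection by $\ell_1$ minimization," *Ann. Statist.*, vol. 37, pp. 2145–2177, 2009.

[7] S. Chrétien and S. Darses, "Invertibility of random submatrices via tail-decoupling and a matrix Chernoff inequality," arXiv:1103.3063.

[8] A. Barg, A. Mazumdar, and R. Wang, "Restricted isometry property of random subdictionaries," arXiv:1506.06345.

[9] J. A. Tropp, "The random paving property for uniformly bounded matrices," *Studia Math.*, vol. 185, 2008.

[10] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543.

[11] "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[12] H. Huang, M. Rudelson, and K. Tikhomirov, "Well-invertible column subsets of sparse matrices are rare," arXiv:2607.05384.

[13] B. Barak, Z. Dvir, A. Wigderson, and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," in *Proc. STOC*, 2011.

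[14] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014, ch. 8.

[15] U. Haagerup and F. Larsen, "Brown's spectral distribution measure for R-diagonal elements in finite von Neumann algebras," *J. Funct. Anal.*, vol. 176, 2000.

[16] J.-J. Fuchs, "On sparse representations in arbitrary redundant bases," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[17] R. H. F. Denniston, "Some maximal arcs in finite projective planes," *J. Combin. Theory*, vol. 6, 1969.

[18] J. A. Thas, "Construction of maximal arcs and partial geometries," *Geom. Dedicata*, vol. 3, 1974.

[19] J. L. Gross and T. W. Tucker, *Topological Graph Theory*. Wiley, 1987.
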